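# A limit theorem for the stochastic Traveling Salesperson Problem for large fleets of Dubins' vehicles

Claude

*Autonomous unpublished manuscript*

*Abstract*— Let $n$ targets be drawn independently from a continuous density $f$ on a compact planar region. Let $m$ Dubins' vehicles of turning radius $\rho$ start with independent uniform headings, at independent positions whose density $g$ is continuous and positive near the region. For $n^{8/9+\varepsilon}\le m\le n/\log n$, we prove that the least time needed to visit every target is almost surely asymptotic to $\beta\rho^{1/3}(n^{2/3}/m)\max(f^{2/3}/g)$, where $\beta\ge 3(2e)^{-2/3}$ is a universal constant. For such fleets this turns the $n^{2/3}$ growth rate into a limit law of Beardwood–Halton–Hammersley type. The limit for a single vehicle remains open.

## I. INTRODUCTION

The probabilistic theory of the Traveling Salesperson Problem (TSP) starts from the theorem of Beardwood, Halton and Hammersley [1]. The shortest tour through $n$ independent planar points with a compactly supported density $f$ has length asymptotic to a universal constant times $\sqrt n\int\sqrt f$. One would like such a law for Dubins' vehicle, which moves forward at unit speed and cannot turn more tightly than a circle of radius $\rho$. The corresponding routing problem is called the DTSP.

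So far, the known results give orders of growth. Savla, Frazzoli and Bullo [2] constructed a tour of length $O(n^{2/3})$ through uniformly random targets, matching the order of the lower bound in [3]. Constant-factor results followed for the double integrator [4] and for dynamic routing with several aircraft [5]. The number of random points on one smooth curve was studied in [6]. Adler, Gal and Karaman [7] treated general dynamics and densities. For Dubins' vehicle their lower bound is proportional to $n^{2/3}\int f^{2/3}$, while their matching upper bound requires a reversible vehicle. We know of no theorem giving convergence of the normalized optimal cost in the $n^{2/3}$ regime.

The subadditivity argument used in the Euclidean case [8] does not apply directly. The number of essentially different directions from which a target can be approached grows like $n^{1/3}$, and cutting the region into squares does not reduce it. A dense instance is therefore not a union of rescaled sparser ones.

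In this article we study the multi-vehicle problem, a form of the task assignment question raised in [2]. A fleet of $m$ vehicles starts from random positions and headings, and the cost is the time at which the last target is visited.

The contributions are as follows. First, under assumptions (A1)–(A3) below, which require $n^{8/9+\varepsilon}\le m\le n/\log n$, we prove that the optimal time $T$ satisfies
$$\frac{mT}{n^{2/3}}\longrightarrow\beta\rho^{1/3}\max\frac{f^{2/3}}{g}\qquad\text{almost surely.}$$
Here $f$ and $g$ are the densities of targets and vehicles. The constant $\beta$ does not depend on $f$, $g$, $\rho$ or the growth of $m$. The infimum of the limit over deployments $g$ is $\beta\rho^{1/3}\int f^{2/3}$. Second, an exact volume computation gives $\beta\ge3(2e)^{-2/3}>0.97$.

The proof has two main parts. We show that, however the vehicles are steered, the thin regions around their routes overlap with Poisson statistics. We then use the convexity of the Poisson void probability to show that a large instance is no harder than a superposition of small ones.

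The second part adapts the interpolation method of Guerra and Toninelli [9] and Franz and Leone [10], in the combinatorial form of Bayati, Gamarnik and Tetali [11]. A spatial version of that method appears in [12]. The first part combines the Chen–Stein identity [13], smoothing estimates of the kind used in velocity averaging [14], and the idea, familiar from hypergraph containers [15], of taking a union bound over small samples only. The last few targets are collected by a variant of the recursive bead construction of [2].

The proof does not evaluate $\beta$, give an efficient algorithm attaining it, or cover smaller fleets.

*Notation*

A *Dubins' path* is a curve with Lipschitz unit tangent whose curvature is at most the inverse of the turning radius. A *pose* is a position together with a heading. A *Poisson fleet* is a Poisson process of positions with independent uniform headings. We write $|\cdot|$ for Lebesgue measure, length or cardinality.

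Limits are taken as a parameter $R$ tends to infinity. A quantity is *negligible* if it is $O(R^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible.

We use three standard facts [16], [17]. Let $\mathcal X$ be a Poisson process with finite intensity measure $\mu$ of total mass $\|\mu\|$. Let $Z$ be a functional that changes by at most one when a point is added.

(F1) For $|s|\le1$, we have $\log \mathrm E\,e^{s(Z-\mathrm EZ)}\le s^2\|\mu\|$.

(F2) If $\mu_s=(1-s)\mu_0+s\mu_1$, then
$$\frac{d}{ds}\mathrm E_{\mu_s}Z=\int \mathrm E_{\mu_s}[Z(\mathcal X+r)-Z(\mathcal X)]\,(\mu_1-\mu_0)(dr).$$

(F3) For $H\ge0$,
$$\mathrm E\sum_{\mathcal I\subset\mathcal X,\,|\mathcal I|=j}H(\mathcal I,\mathcal X\setminus\mathcal I)=\frac1{j!}\int \mathrm E\,H(\{x_1,\dots,x_j\},\mathcal X)\,d\mu^j .$$

## II. THE STOCHASTIC MULTI-VEHICLE DTSP

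Fix $\rho>0$, and let $\mathcal Q$ be the closure of a bounded open subset of the plane. We make the following assumptions.

(A1) The $n$ targets are independent, with a density $f$ that is supported on $\mathcal Q$ and continuous there.

(A2) The $m$ initial poses are independent of each other and of the targets. Positions have a density $g$ that is continuous and positive on a neighborhood of $\mathcal Q$. Headings are uniform and independent of positions.

(A3) For some fixed $\varepsilon>0$, we have $n^{8/9+\varepsilon}\le m\le n/\log n$.

Let $T$ be the least number such that Dubins' paths of length at most $T$, one from each initial pose, visit all the targets. Put $\Gamma=\max_{\mathcal Q}f^{2/3}/g$.

Until Theorem 2.11 we measure lengths in units of $(\rho/n)^{1/3}$, and we set
$$R=(\rho^2n)^{1/3},\qquad k=n/m .$$
The turning radius is now $R$, and targets and vehicles have mean densities $fR$ and $gR/k$. The region has diameter $\Theta(R)$, so continuous functions of the original position vary by $o(1)$ over distances $o(R)$. Our goal is to show that $T/k\to\beta\Gamma$.

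By Chernoff's bound, each sample can be coupled so that w.o.p. it lies between Poisson processes with $1-\delta$ and $1+\delta$ times its mean density, for any fixed $\delta>0$.

A pose with position $x$ and unit heading $\mathbf e$ defines *lane coordinates*
$$(s,u)\mapsto x+s\mathbf e+R^{-1}u\,\mathbf e^\perp,$$
with Jacobian $1/R$. Let $\tau=o(R)$. A graph over $[0,\tau]$ with $u(0)=u'(0)=0$ and $|u''|\le1$ is a Dubins' path of length $(1+o(1))\tau$. Conversely, every Dubins' path of length at most $\tau$ from the pose lies on such a graph with $|u''|\le1+o(1)$.

Call a sequence of pairs $(R,k)$ *admissible* if $R,k\to\infty$ and $k\le R^{1/3-\varepsilon}$ for some fixed $\varepsilon\in(0,1/10)$. Assumption (A3) gives an admissible sequence with $k\ge\log R$.

The *standard model* $(R,k,L)$ has turning radius $R$, Poisson targets of intensity $R$ in $[0,L]^2$, and a Poisson fleet of intensity $R/k$ in the plane. Let $U$ be the least number of targets missed by paths of length at most $bk$. Call $b>0$ *sufficient* if $\mathrm EU=o(RL^2)$ along *some* admissible sequence with $L/k\to\infty$ and $L\le R^{O(1)}$. Define
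$$\beta=\inf\{b: b\text{ is sufficient}\}.$$
The difficulty is to pass from one sequence to all sequences, and from most targets to all targets.

### A. Two lower bounds

*Theorem 2.1: (Lower bound on the completion time)* Under (A1)–(A3), if $0<b<\beta\Gamma$, then $T>bk$ w.o.p.

*Proof:* By continuity, there are a square $\mathcal Q'\subset\mathcal Q$ of side $\Theta(R)$ and constants $0<f'<\min_{\mathcal Q'}f$ and $g'>\max_{\mathcal Q'}g$ such that $b'=bg'f'^{-2/3}<\beta$. Inside $\mathcal Q'$, w.o.p., the targets contain a Poisson process of intensity $f'R$, and the fleet is contained in a Poisson fleet of intensity $g'R/k$.

Dilating by $f'^{1/3}$ gives the standard model with $R'=f'^{1/3}R$ and $k'=kf'/g'$, and the time $bk$ becomes $b'k'$. Take $L=k'^2$. Since $b'$ is not sufficient, $\mathrm EU/(R'L^2)$ is bounded away from zero. By the Cauchy–Schwarz inequality, so is $\Pr[U>0]$.

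The dilated square contains at least $R^{1/2}$ squares of side $L$ at distance more than $2b'k'$ from each other and from its boundary. They give independent instances, so w.o.p. one of them has a missed target. ∎

The second bound is explicit. Its proof uses the total positivity of the kernel $(s-t)_+$; see [18].

*Lemma 2.2: (Counting bound)* Assume (A3), and let the targets be uniform in a square of unit area in the original units. If $b<3(2e)^{-2/3}$, then $T>bk$ w.o.p., for any fixed initial poses.

*Proof:* Let $V_j$ be the volume of the set of tuples $((s_i,u_i))_{i\le j}$, with $0<s_1<\dots<s_j<\tau$, that lie on a graph with $u(0)=u'(0)=0$ and $|u''|\le1$.

Since $u(s)=\int(s-t)_+u''(t)\,dt$, the feasible vectors $(u_i)$ form a zonoid for fixed $(s_i)$. Its volume is [19]
$$2^j\int_{0<t_1<\dots<t_j}\big|\det\big((s_i-t_a)_+\big)\big|\,dt .$$
Write $(s-t)_+=\int1[t<r]\,1[r<s]\,dr$. For increasing sequences, $\det(1[t_a<r_b])$ equals one if $t_1<r_1<t_2<\dots<t_j<r_j$ and zero otherwise, apart from ties. By the Cauchy–Binet formula, $V_j$ is thus $2^j$ times the volume of the triples $(t,r,s)$ with
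$$r_{i-1}<t_i<r_i<s_i<r_{i+1},\qquad r_0=0,\quad r_{j+1}=\tau .$$
Put $d_i=r_{i+1}-r_i$ and integrate out $t$ and $s$. Dirichlet's integral gives, for $j\ge1$,
$$V_j=2^j\int d_0\,d_1^2\cdots d_{j-1}^2\,d_j\;dr=\frac{4^j\,\tau^{3j}}{2\,(3j)!}.$$

Each target has density at most $1/n$ in the lane coordinates of any vehicle. There are $n!$ ways to arrange the targets in $m$ ordered lists of given sizes. With $\tau=bk$, we obtain
$$\Pr[T\le\tau]\le\frac{n!}{n^n}(4+o(1))^n\sum_{j_1+\dots+j_m=n}\prod_i\frac{\tau^{3j_i}}{(3j_i)!}.$$
The sum is at most $(bn)^{3n}/(3n)!$. The probability is therefore at most $(4e^2b^3/27+o(1))^n$. ∎

### B. A constructive bound for sparse target sets

A *window* is a half-open unit square of the integer lattice. Below, $\Omega$ is a union of at most $R^{O(1)}$ windows.

*Lemma 2.3: (Leftover targets)* For each $K\ge1$ there is a constant $C_K$ with the following property. Fix $\eta\in(0,2]$, let $\Omega$ have at most $R^3$ windows, and let $(\log R)^{2/3}\le\tau=o(R)$. Let $\mathcal T$ be a Poisson process of intensity at most $KR$ on $\Omega$. Let $\mathcal T'\subset\mathcal T$, chosen in any way, have at most $\eta R$ points in each window.

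Consider an independent Poisson fleet whose intensity is at least $C_K\eta^{1/3}R/\tau$ within distance $\tau+1$ of $\Omega$. With probability $1-O(R^{-10})$, it can visit all of $\mathcal T'$ in time $(1+o(1))\tau$.

*Proof:* Here $C$ depends only on $K$. Poisson tail bounds on a grid of discs show that, with the stated probability:

- every disc of radius $R^{-3/4}$ contains at most 30 points of $\mathcal T$;
- every disc of radius $r\le2$ contains at most $C(Rr^2+\log^2R)$ points of $\mathcal T$.

We proceed in rounds, using independent subfleets. Put $\eta_j=2^{-j}\eta$ and $l_j=(2/\eta_j)^{1/6}$. Suppose that before round $j$ every window has at most $\eta_jR$ unvisited points, and that $l=l_j\le(\log R)^{2/3}$.

Each vehicle of the round divides the straight line ahead of it into $\lfloor\tau/l\rfloor$ intervals of length $l$. The *core* of an interval is the rectangle $|u|\le l^2/36$ over its middle third. Within the interval, the vehicle can leave the line, visit any one point of the core, and rejoin the line. It picks a uniformly random point among those in the core that were unvisited at the start of the round.

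Given that a core contains a point $p$, its direction is uniform. The expected number of other unvisited points in it is then at most
$$\sum_{0<|p'-p|\le l}\min\Big(1,\frac{l^2}{R|p'-p|}\Big)\le30+Cl^2\big(R^{-1/4}\log^2R+\sqrt{\eta_j}+\eta_jl\big)\le C .$$
Here we summed over dyadic distances $r$, using the disc bounds for $r\le\sqrt{\eta_j}$ and the bound $C\eta_jR(1+r^2)$ for larger $r$. By Jensen's inequality, $p$ is picked with probability at least $1/(1+C)$.

A core has area $l^3/(54R)$. If the subfleet has intensity $aR/\tau$, the number of vehicles that pick $p$ is therefore Poisson with mean at least $al^2/C$. Take $a=C'l^{-2}$, with $C'$ so large that $p$ survives with probability at most $1/4$.

The vehicles that can affect a given window have mean number $O(R)$, and each picks $O(1)$ points there. Since $\eta_j\ge(\log R)^{-4}$, (F1) shows that w.o.p. at most $\eta_{j+1}R$ points survive in every window.

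Continue up to the last $j$ with $l_j\le(\log R)^{2/3}$, and then repeat that round with $a=\eta^{1/3}$. A point survives this final round with probability at most $\exp(-\eta^{1/3}(\log R)^{4/3}/C)$, which is negligible. The values of $a$ sum to at most $C_K\eta^{1/3}$. ∎

Apply the lemma to the standard model with $\eta=2$, $k=\log R$, $L=\lceil k^2\rceil$, and $\tau$ a large multiple of $k$. It follows that $\beta<\infty$.

### C. The basic geometric construction

Fix $K\ge1$ and an integer $\ell\ge10$. The *axis* of a vehicle is the line through its initial pose. We cut the part of the axis ahead of the vehicle into at most $Kk/\ell$ consecutive *legs* of length $\ell$. For a leg $t$, let $a_t(s)$, $0\le s<\ell$, be its axis point at distance $s$ from its start.

*1) Plans:* A *label* is a pair $(\alpha',\nu')\in\mathbb Z^2$ for which the family
$$\mathcal F=\{u:[0,\ell]\to\mathbb R:\ |u''|\le1,\ u(0)=u'(0)=0,\ u(\ell)=\alpha',\ u'(\ell)=\nu'\}$$
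is nonempty. There are at most $3\ell^3$ labels. Each family is compact and convex. Its members are $\ell$-Lipschitz, and their graphs over $[0,\ell)$ lie in $B=[0,\ell)\times[-\ell^2,\ell^2)$.

A *plan* gives each leg $t$ a label, and hence a family $\mathcal F_t$. It also determines the *entry state* of each leg. The first is $(0,0)$, and a leg with entry state $(\alpha,\nu)$ and label $(\alpha',\nu')$ is followed by the state $(\alpha+\nu\ell+\alpha',\nu+\nu')$. The *chart* of the leg is
$$\Phi_t(s,u)=a_t(s)+R^{-1}(\alpha+\nu s+u)\,\mathbf e^\perp,\qquad(s,u)\in B .$$
For any choice of functions $u_t\in\mathcal F_t$, the images of their graphs join to form a Dubins' path for each vehicle.

Entry states are integer pairs with $|\alpha|\le K^2k^2$ and $|\nu|\le Kk$. Thus the image of a chart lies within $O(k^2/R)$ of the axis and is tilted from it by $O(k/R)$.

*2) Selections:* A *selection* is a family $A=(A_t)$ of measurable subsets of $B$. Fix $\sigma$ with $1/\sigma\in\mathbb N$. In a *grid selection*, every $A_t$ is a union of squares of the grid of mesh $\sigma$. A *pixel* is the image of one such square under a chart. It is a parallelogram of length about $\sigma$ and width about $\sigma/R$.

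Let $\varphi$ be a smooth radial probability density supported in the unit disc, and put $\varphi_h(x)=h^{-2}\varphi(x/h)$. Define
$$\lambda_A(x)=\frac1R\sum_t\int_{A_t}\varphi_h(x-a_t(s))\,ds\,du .\tag{1}$$
This is a local average of the number of sets $\Phi_t(A_t)$ that cover a point.

### D. A Poisson law for the overlaps

Consider a Poisson fleet of intensity $KR/k$ along an admissible sequence, with $\lfloor Kk/\ell\rfloor$ legs per vehicle. Fix a window $D$. A leg is *near* $D$ if its axis segment comes within distance 2 of $D$, and a vehicle is near $D$ if one of its legs is. A vehicle has at most two near legs.

In this subsection only near legs are counted, angles are between unoriented lines, and $C$ depends only on $K,\ell,\sigma$.

*Lemma 2.4: (Counting)* The following statements hold w.o.p.

(i) For every direction and every $a\ge R^{-2/3}$, at most $CRa$ near vehicles have their axis within angle $a$ of that direction. There are at most $C_0R$ near vehicles, where $C_0$ depends only on $K$.

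(ii) For every plan, direction and $1/R\le r\le a\le4$, every disc of radius $r$ meets at most $C((Rr+k^2)a+\log^2R)$ pixels within angle $a$ of that direction.

(iii) After $o(R)$ vehicles are *discarded*, any two remaining near vehicles whose axes make an angle at most $R^{-2/3}$ have their near axis segments at distance at least $R^{-1/3-\varepsilon}$.

*Proof:* The axes of the near vehicles form a Poisson process of lines. Its total mass is $\Theta(R)$, and its density with respect to the invariant measure on lines is $O(R)$, with constants depending only on $K$.

In (ii), the axis must pass within $r+O(k^2/R)$ of the center of the disc, at an angle at most $a+O(k/R)$ from the given direction. Since $k^3\le R$, the mean number of such axes is at most
$$CR(r+k^2/R)(a+k/R)\le C((Rr+k^2)a+1).$$
Chernoff's bound on a net of polynomially many parameter values now gives (i) and (ii).

For (iii), condition on the number of near vehicles and reveal them one by one. Discard each vehicle that violates the condition together with an earlier one. The lines that conflict with a given vehicle have measure at most $CR^{-2/3}R^{-1/3-\varepsilon}$. Each vehicle is thus discarded with conditional probability at most $CR^{-\varepsilon}$, and Chernoff's bound applies again. ∎

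For a plan and a grid selection, put $S=\sum_t1_{\Phi_t(A_t)}$, where the sum is over near legs. Let $w=R^{-1+\varepsilon}$. We first show that $S$ has almost no structure at scales between $w$ and $h$.

*Lemma 2.5: (Intermediate scales)* On the event of Lemma 2.4, for fixed $h\le1/2$ and uniformly over plans and grid selections,
$$\|S*\varphi_w-S*\varphi_h\|_2\le C\sqrt{h\log(2/h)}+o(1).$$

*Proof:* Let $w\le r\le r'\le\min(2r,h)$, and put $\Delta=\varphi_r-\varphi_{r'}$ and $H=\Delta*\Delta$. The function $H$ has integral zero, is bounded by $Cr^{-2}$, and is supported in the disc of radius $4r$.

For segments $I,I'$ of length at most 2 that make an angle $\theta>0$,
$$\int_I\int_{I'}H(x-y)=\frac1{\sin\theta}\int_{I-I'}H .$$
The left side is at most $C/r$ in absolute value, and the right side is at most $C/\theta$. The right side vanishes unless the boundary of the parallelogram $I-I'$ meets the disc of radius $4r$. In that case an endpoint of one segment lies within $4r$ of the other segment. The bound $C/r$ and this last condition also hold for parallel segments.

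Slicing pixels $P,P'$ into long segments, we obtain
$$|\langle1_P*\Delta,1_{P'}*\Delta\rangle|\le\frac{C}{R^2r}\min(1,r/\theta).$$
Moreover, the product vanishes unless one pixel comes within $5r$ of the midpoint of a short side of the other.

There are at most $CR$ short sides. Applying Lemma 2.4(ii) at each of them, with dyadic values of $a$, gives
$$\|S*\Delta\|_2^2\le C\Big(r\log\frac2r+\frac{k^2\log R}{R}+\frac{\log^2R}{Rr}\Big).$$
Summing the square roots over dyadic $r$ between $w$ and $h$ proves the claim. ∎

The scales below $w$ are harder, because there are too many plans for a direct union bound. We show that a small sample of the vehicles carries all the information needed.

*Lemma 2.6: (Fine scales)* Fix $\zeta\in(0,1)$, a square $D'\subset D$, and a function $\chi:\{0,1,\dots\}\to[0,1]$ that tends to zero. Then, w.o.p., every plan and every grid selection that is empty on the discarded vehicles satisfy
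$$\Big|\int_{D'}S\,\chi(S-1)-\int_{D'}(S*\varphi_w)\,\chi(S)\Big|\le C\zeta .$$
Here $S\chi(S-1)$ is read as zero when $S=0$.

*Proof:* For a pixel $P$, put $G_P=R(1_P-1_P*\varphi_w)$. Call a vehicle *bad* for a function $F$ if, under some plan, it has a pixel with $|\langle G_P,F\rangle|>\zeta$.

*Step 1: one function.* If $P$ has direction $\mathbf e$, then $R|\widehat{1_P}(\xi)|\le C\min(1,|\xi\cdot\mathbf e|^{-1})$. The average of the square of this bound over rotations is at most $C/|\xi|$. Also $|1-\widehat\varphi(w\xi)|^2\le Cw|\xi|$. By Plancherel's theorem, the integral of $|\langle G_P,F\rangle|^2$ over all rigid motions of $P$ is at most $Cw\|F\|_2^2$.

In its own frame, a vehicle has at most $Ck^4$ possible pixels, since it has $O(k)$ legs with $O(k^3)$ entry states each. The number of bad vehicles is therefore Poisson with mean at most
$$C\,\frac Rk\,k^4\,w\,\zeta^{-2}\|F\|_2^2\le C\zeta^{-2}\|F\|_2^2\,R^{1-2\varepsilon}.$$
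If $\|F\|_2=O(1)$, then for large $R$ the probability of having at least $\zeta R$ bad vehicles is at most $R^{-\varepsilon\zeta R}$.

*Step 2: functions built from a small sample.* Put $p=\varepsilon\zeta/(8C_0)$, where we may assume $C_0\ge1$. There is a bounded function $\psi$ such that
$$|\mathrm E\,\psi(\mathrm{Bin}(j,p))-\chi(j)|\le\zeta\qquad\text{for all }j\ge0.\tag{2}$$
Indeed, for $1-p<y<1$ we have $y^j=\mathrm E\,z^{\mathrm{Bin}(j,p)}$ with $z=1-(1-y)/p\in(0,1)$. These sequences span a dense subspace of $c_0$, because a summable sequence that annihilates them has a generating function vanishing on an interval.

Let $E_v$ be the union of the selected pixels of vehicle $v$. These pixels are disjoint, so $S=\sum_v1_{E_v}$. Given the pose of $v$, there are at most $Ck^6\le R^2$ possibilities for $E_v$.

For a set $\mathcal I$ of at most $\varepsilon\zeta R/4$ near vehicles, and a choice of their sets $E_v$, put
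$$F^{\mathcal I}=1_{D'}\,\psi\Big(\sum_{v\in\mathcal I}1_{E_v}\Big).$$
By (F3) and Step 1, the probability that some such function has at least $\zeta R$ bad vehicles outside $\mathcal I$ is at most
$$\sum_{j\le\varepsilon\zeta R/4}\frac{(CR)^j}{j!}\,R^{2j}\,R^{-\varepsilon\zeta R}\le e^{CR}R^{-\varepsilon\zeta R/2}.$$
This is negligible. From now on, fix a fleet for which no such function exists and Lemma 2.4 holds.

*Step 3: sampling an arbitrary selection.* Fix a plan and a grid selection as in the statement. Put
$$G_v=R(1_{E_v}-1_{E_v}*\varphi_w),\qquad F_v=1_{D'}\,\chi(S-1_{E_v}),$$
so that $\|G_v\|_1\le C$. Place each near vehicle in $\mathcal I$ independently with probability $p$, and let $Y_v=\langle G_v,F^{\mathcal I\setminus\{v\}}\rangle$. By (2), $|\mathrm EY_v-\langle G_v,F_v\rangle|\le C\zeta$.

Changing the membership of $v'\ne v$ changes $Y_v$ by at most $2\|\psi\|_\infty\int_{E_{v'}}|G_v|$. Let $\theta$ be the angle between the two axes.

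- If $\theta\le R^{-2/3}$, the integral vanishes by Lemma 2.4(iii), because $w+k^2/R=o(R^{-1/3-\varepsilon})$.
- Otherwise the pixels make an angle at least $\theta/2$, because $k/R=o(R^{-2/3})$. Any translates of them meet in area at most $C/(R^2\theta)$, so the integral is at most $C/(R\theta)$.

The Efron–Stein inequality and Lemma 2.4(i) give $\operatorname{Var}Y_v=O(R^{-1/3})$. By the inequalities of Chebyshev and Markov, some outcome has $|\mathcal I|\le\varepsilon\zeta R/4$ and $|Y_v-\mathrm EY_v|\le\zeta$ for all but $o(R)$ vehicles.

Fix that outcome. If $v\notin\mathcal I$ is not bad for $F^{\mathcal I}$, then $|Y_v|\le C\zeta$. Hence $|\langle G_v,F_v\rangle|\le C\zeta$ for all but $3\zeta R$ vehicles, and it is at most $C$ for the others. Therefore
$$\Big|\int_{D'}S\chi(S-1)-\sum_v\int_{D'}(1_{E_v}*\varphi_w)\,\chi(S-1_{E_v})\Big|=\frac1R\Big|\sum_v\langle G_v,F_v\rangle\Big|\le C\zeta .$$
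Replacing $\chi(S-1_{E_v})$ by $\chi(S)$ costs at most $\sum_v|E_v|\,\|1_{E_v}*\varphi_w\|_\infty\le C/(Rw)=o(1)$. ∎

*Theorem 2.7: (Poisson law)* Given $K,\ell,\sigma$ and $\eta>0$, there is $h\in(0,1/2]$ with the following property. Consider any admissible sequence and a Poisson fleet of intensity at most $KR/k$. Then, w.o.p., every window $D\subset\Omega$, every plan and every grid selection satisfy
$$\Big|\,\big|D\setminus\textstyle\bigcup_t\Phi_t(A_t)\big|-\displaystyle\int_De^{-\lambda_A}\Big|\le\eta .$$

*Proof:* By adding vehicles and legs with empty selections, we may assume the setting of this subsection. It is enough to treat one window. Emptying the selection on the discarded vehicles changes both terms by $o(1)$, so we do that.

Choose $h$ so that the bound in Lemma 2.5 is eventually below $\eta/4$. This choice depends only on $K,\ell,\sigma,\eta$.

On $D$, the function $\lambda_A$ is bounded by $Ch^{-2}$, is $Ch^{-3}$-Lipschitz, and differs from $S*\varphi_h$ by $o(1)$. Split $D$ into a fixed number of squares $D'$, so small that on each of them $\lambda_A$ is within $\eta/8$ of a constant $\lambda\ge0$ from a fixed finite set.

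The function $\chi_\lambda(j)=\int_0^1y^je^{-\lambda y}\,dy$ takes values in $[0,1]$ and tends to zero. Integration by parts gives
$$1[j=0]-e^{-\lambda}=\lambda\chi_\lambda(j)-j\chi_\lambda(j-1).$$
Apply Lemma 2.6 to the finitely many pairs $(D',\chi_\lambda)$. We obtain
$$\Big|\int_{D'}\big(1[S=0]-e^{-\lambda}\big)\Big|\le\int_{D'}|\lambda-S*\varphi_w|+C\zeta .$$
Summing over $D'$, with $\zeta$ small enough, completes the proof. ∎

### E. Comparing demands

Fix a fleet and a plan, with at most $2C_0R$ legs near each window. A *request* consists of a window $D\subset\Omega$ and a finite set of *options* $(t,z)$, where $t$ is a leg near $D$ and $z\in B$. A *solution* is a choice of $u_t\in\mathcal F_t$ for every leg. It *serves* a request if $z$ lies on the graph of $u_t$ for one of its options $(t,z)$.

For a finite family of requests and an integer $N\ge0$, define
$$Z_N=\min_{\text{solutions}}\ \sum_{D\subset\Omega}\big(\text{number of unserved requests of }D-N\big)_+ .$$

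A *demand* is the intensity measure $\mu$ of a Poisson process of requests. Write $\mu(D,A)$ for the mass of the requests of $D$ that have no option in the selection $A$. A demand is *tame* if:

- each window has mass at most $KR$;
- for every leg $t$ and every $E\subset B$, the expected number of options in $\{t\}\times E$ is at most $K|E|$;
- the requests with more than $R^{3/4}$ options have negligible mass.

Two examples arise from Poisson points of intensity $cR$, where $c\le K$ is constant on each window.

In the *geometric demand*, a point $x$ has the options $(t,z)$ with $\Phi_t(z)=x$. Serving it means visiting it, and
$$\mu(D,A)=cR\,\big|D\setminus\textstyle\bigcup_t\Phi_t(A_t)\big|.$$
This demand is tame when Lemma 2.4(ii) holds in every window, since a point then has $O(k^2+\log^2R)$ options.

In the *blurred demand*, the options of $x$ form an independent Poisson process with density $R^{-1}\varphi_h(x-a_t(s))$ on each $\{t\}\times B$. Then
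$$\mu(D,A)=cR\int_De^{-\lambda_A}.$$
This demand is tame for fixed $h$, since the number of options of a request is Poisson with bounded mean.

*Lemma 2.8: (Interpolation)* Given $K,\ell$ and $\eta>0$, there is $\sigma$ with the following property. Let $\mu_0,\mu_1$ be tame demands such that
$$\mu_1(D,A)\le\mu_0(D,A)+\eta R\tag{3}$$
for every window and every grid selection. Let $\mu_0^+$ be $\mu_0$ together with mass $2\eta R$ of requests without options in each window. Then, for every $N$,
$$\mathrm E_{\mu_1}Z_N\le\mathrm E_{\mu_0^+}Z_N+\text{a negligible term}.$$

*Proof:* Sample requests with intensity $(1-s)\mu_0^++s\mu_1$. Let $A_t$ be the union of the graphs of $u_t$ over all optimal solutions. Call a window *tight* if every optimal solution leaves at least $N$ of its requests unserved.

A new request raises $Z_N$ by one if its window is tight and it has no option in $A$. Otherwise it leaves $Z_N$ unchanged. By (F2),
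$$\frac{d}{ds}\mathrm EZ_N=\mathrm E\sum_{D\text{ tight}}\big(\mu_1(D,A)-\mu_0(D,A)-2\eta R\big).\tag{4}$$

It remains to approximate $A$ by a grid selection. An optimal solution stays optimal if $u_t$ is replaced by a member of $\mathcal F_t$ that passes through all the options on the graph of $u_t$. By convexity, the graphs of the members of $\mathcal F_t$ through a given set of options fill the region between two $\ell$-Lipschitz graphs.

If leg $t$ carries at most $J$ options, then $A_t$ is thus a union of at most $2^J$ such regions. It differs from a union $A_t'$ of grid squares by area at most $C2^J\sigma$, where $C$ now depends only on $K$ and $\ell$. For the other legs put $A_t'=\emptyset$.

The total number of options on the legs near a window has mean at most $CR$. Outside an event of negligible probability, it is a Poisson sum of terms bounded by $R^{3/4}$. By Chernoff's bound it is at most $3CR$ w.o.p. In that case
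$$\sum_{t\text{ near }D}|A_t\triangle A_t'|\le CR\,(J^{-1}+2^J\sigma)\le\frac{\eta R}{2K},$$
provided we choose $J$ large and then $\sigma$ small.

By tameness, replacing $A$ by $A'$ changes each $\mu_i(D,A)$ by at most $\eta R/2$. By (3), w.o.p. every term in (4) is nonpositive. The sum is always at most $R^{O(1)}$, so integrating over $s$ proves the lemma. ∎

From now on, given $K,\ell,\eta$, we take $\sigma$ from Lemma 2.8. We then take $h$ from Theorem 2.7 with tolerance $\eta/(2K)$.

### F. Templates

We next extract a finite object from one successful sequence. A *template of intensity $c$* consists of a number $R_0$, an integer $L_0$, a multiple $\Lambda$ of $\ell$, a finite fleet with $\Lambda/\ell$ legs per vehicle, and a plan. Its demand is the blurred demand on $[0,L_0)^2$, with $R_0$ in place of $R$ and intensity $cR_0$.

Given an integer $q$, a *cell* is the set of poses whose position lies in one square of the grid of mesh $1/q$ and whose heading lies in one of $q\Lambda$ equal arcs. A *class* is the union of the integer translates of a cell. There are $q^3\Lambda$ classes.

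*Lemma 2.9: (Existence of templates)* Let $b>\beta$, $c>0$, $K\ge1+c+b(2/c)^{1/3}$ and $\eta>0$. For every large enough $\ell$ and every $q$, there is a template of intensity $c$ such that

(i) its demand satisfies $\mathrm EZ_0\le3\eta R_0L_0^2$;

(ii) each class contains at most $bc^{2/3}R_0L_0^2/(q^3\Lambda^2)$ of its vehicles.

*Proof:* Choose a sufficient $b_0$ and $\gamma\in(0,1/4)$ with $b_0(1-2\gamma)^{-1/3}<b$. Take a sequence of standard models that witnesses $b_0$, and dilate it by $a=((1-2\gamma)c)^{-1/3}$. Put
$$R_0=(1-2\gamma)aR,\qquad L_0=\lfloor aL\rfloor,\qquad\Lambda=\ell\lceil ab_0k/\ell\rceil .$$
Targets and vehicles now have intensities $cR_0$ and $cR_0/k$. In lane coordinates with parameter $R_0$, the allowed routes lie on graphs over $[0,\Lambda]$ with $|u''|\le1-\gamma$.

Keep the targets in $[0,L_0)^2$ and the vehicles that start in $[-\Lambda,L_0+\Lambda)^2$. The number of vehicles in a class is Poisson with mean $(1+o(1))cR_0L_0^2/(kq^3\Lambda)$. Since $\Lambda\sim ab_0k$ and $cab_0<bc^{2/3}$, statement (ii) holds w.o.p.

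Fix a fleet that satisfies (ii) and the conclusions of Lemma 2.4 and Theorem 2.7, and for which the conditional mean of $U$ is $o(R_0L_0^2)$. It has at most $CR_0L_0^2/\ell$ legs, where $C$ does not depend on $\ell$.

*Rounding routes to a plan.* Consider optimal routes. At each joint $s_j=j\ell$, $j\ge1$, round $(u,u')$ down to an integer pair $(\alpha,\nu)$. This is done by adding an affine function of $s-s_j$, with coefficients at most one in size, multiplied by a smooth cutoff supported in $|s-s_j|\le d$. For a large constant $d=d(\gamma)\ge2$, the correction has second derivative at most $\gamma$ in size. If $\ell>2d$, the corrected routes form a solution for some plan $\Pi$.

Every target lost in this way lies in one of the zones
$$|s-s_j|\le d,\qquad|u-\alpha-\nu(s-s_j)|\le2d^2 .$$
These zones depend only on $\Pi$. For a fixed plan they contain at most $Cd^3R_0L_0^2/\ell$ targets on average. Let $X_\Pi$ be the least number of unserved targets outside the zones under plan $\Pi$. We have shown that $\min_\Pi X_\Pi\le U$.

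*Fixing the plan in advance.* The logarithm of the number of plans is at most $CR_0L_0^2(\log\ell)/\ell$. Each $X_\Pi$ changes by at most one when a target is added. Summing the exponential moments in (F1) over plans, with $s=-\ell^{-1/2}$, gives
$$\min_\Pi\mathrm EX_\Pi\le\mathrm E\min_\Pi X_\Pi+CR_0L_0^2\,\frac{\log\ell}{\sqrt\ell}.$$
For large $\ell$, and far enough along the sequence, some plan therefore has $\mathrm EZ_0\le\eta R_0L_0^2/2$ under the geometric demand.

By Theorem 2.7, condition (3) holds with $\mu_0$ geometric and $\mu_1$ blurred. Lemma 2.8 with $N=0$ then gives (i) for a late enough term of the sequence. ∎

### G. A bound on the completion time

We now let the given fleet imitate many translated copies of fixed templates. Using all integer translations spreads the unserved targets evenly over the windows, as Lemma 2.3 requires.

*Theorem 2.10: (Upper bound on the completion time)* Under (A1)–(A3), if $b'>\beta\Gamma$, then $T\le b'k$ with probability $1-O(R^{-10})$.

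*Proof:* *Step 1: parameters.* Choose $b>\beta$ and $\delta\in(0,1/10)$ so that
$$\tau:=\frac{(1+2\delta)(1+\delta)^2}{1-3\delta}\,b\,\Gamma k<b'k .$$
In the original coordinates, fix a compact neighborhood of $\mathcal Q$ on which $g$ is continuous and positive. On it, choose a continuous partition of unity $\omega_1,\dots,\omega_I$ and constants $c_i$ such that
$$(1+\delta)(\Gamma g)^{3/2}\le c_i\le(1+\delta)^2(\Gamma g)^{3/2}\quad\text{on the support of }\omega_i.\tag{5}$$

Take $K$ larger than $\max g$, $\tau/k$ and $2\max c_i$, and as large as Lemma 2.9 requires for $b$ and each $c_i$. Take $\eta\le2/9$ so small that $C_K(9\eta)^{1/3}\le\delta(\min g)\tau/k$. Next choose $\ell$ large enough for every $c_i$; this fixes $\sigma$ and $h$. Then choose $q\ge8$ large in terms of $K,\ell,h,\eta$, as specified in Step 4.

Finally, fix a template of each intensity $c_i$, with parameters $R_i,L_i,\Lambda_i$. None of these choices depends on $n$.

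*Step 2: layers.* Let $\Omega$ be the union of the windows that meet $\mathcal Q$. For each $i$, and each $y\in\mathbb Z^2$ such that $y+[0,L_i)^2$ meets $\Omega$, take
$$M_i(y)=\Big\lceil\frac{(1+2\delta)\,\omega_i(y)R}{R_iL_i^2}\Big\rceil$$
copies of template $i$, translated by $y$. We call these copies *layers*, and write $i(j)$ for the template of layer $j$.

The layers that cover a window $D\subset\Omega$ satisfy $\sum_jR_{i(j)}=(1+2\delta+o(1))R$. By (5), their intensities agree up to a factor $1+\delta+o(1)$. Let $c_D$ be the largest of these intensities. Since $f\le(\Gamma g)^{3/2}$, for large $n$ we have
$$W_D:=\sum_jc_{i(j)}R_{i(j)}\ge c_DR,\qquad c_D\ge(1+\delta/2)\sup_Df.\tag{6}$$
It is therefore enough to visit Poisson targets of intensity $c_DR$ in each window $D$.

*Step 3: assigning layers to the fleet.* W.o.p. the fleet contains, near $\mathcal Q$, the following independent Poisson fleets: a *reserve* of intensity $\delta gR/k$, and for each $i$ a fleet of *type* $i$ with intensity $(1-3\delta)(\omega_i+\delta/I)gR/k$. Cut the axis ahead of each vehicle of type $i$ into $\lfloor\tau/\Lambda_i\rfloor$ *stretches* of length $\Lambda_i$.

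Consider a cell of template $i$ located at $x$, within bounded distance of $\Omega$, and put
$$Y=(1+2\delta)(1+\delta)^2\,\frac{b\,\Gamma g(x)R}{q^3\Lambda_i^2}.$$
By Lemma 2.9(ii) and (5), the layers of template $i$ have at most $(\omega_i(x)+o(1))Y$ vehicles in this cell.

Straight motion preserves the measure on poses, and a vehicle starts at most one stretch in the cell. Hence the number of type-$i$ stretches that start in the cell is Poisson with mean $(\omega_i(x)+\delta/I+o(1))Y$. Since $Y=\Theta(R)$, w.o.p. we can match every vehicle of every layer to its own stretch, starting in the same cell.

Give each matched stretch the labels of its template vehicle, and give all other legs the label $(0,0)$. This defines a plan and identifies the legs of the layers with distinct legs of the fleet. Corresponding axis points are at most $(\sqrt2+2\pi)/q\le8/q$ apart.

Fix typed fleets for which this matching exists and for which the conclusions of Lemma 2.4 and Theorem 2.7 hold in every window. These conclusions are uniform over plans, so they apply to the plan just constructed.

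*Step 4: comparison.* Let $\mu_1$ be the geometric demand with intensities $c_DR$. Let $\mu_0$ be the sum of the demands of the layers, restricted to $\Omega$ and carried over to the legs of the fleet. Its options lie on near legs, because $h+8/q\le2$. Both demands are tame.

For a grid selection $A$, let $\lambda_j$ be the function (1) of layer $j$, formed with its own axes and with $R_{i(j)}$. Different layers use different legs, and $\varphi_h$ is $Ch^{-3}$-Lipschitz. Hence, on $D$,
$$\sum_jR_{i(j)}\lambda_j\le R\Big(\lambda_A+\frac{C}{qh^3}\Big)\le R\Big(\lambda_A+\frac{\eta}{2K}\Big).$$
Here the sum is over the layers covering $D$, the constant $C$ depends only on $K$ and $\ell$, and the last inequality is our requirement on $q$.

Jensen's inequality and (6) now give
$$\sum_jc_{i(j)}R_{i(j)}e^{-\lambda_j}\ge W_D\exp\Big(-\frac{c_D}{W_D}\sum_jR_{i(j)}\lambda_j\Big)\ge c_DR\Big(e^{-\lambda_A}-\frac\eta{2K}\Big).$$
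The integral of the left side over $D$ is $\mu_0(D,A)$. Together with Theorem 2.7, this proves (3).

*Step 5: conclusion.* Under $\mu_0$, solve each layer separately, by a fixed rule that is optimal for the full demand of its template. The number of unserved requests in $D$ is then a sum of $O(R)$ independent variables, each dominated by a Poisson variable of bounded mean.

As $y$ varies, $D-y$ runs once through every window of template $i$. By Lemma 2.9(i), the mean of the sum is at most
$$\sum_i\max_yM_i(y)\cdot3\eta R_iL_i^2\le6\eta R,$$
where the maximum is over the translates that cover $D$.

The extra requests in $\mu_0^+$ add mean $2\eta R$. With $N=\lfloor9\eta R\rfloor$, Chernoff's bound shows that $\mathrm E_{\mu_0^+}Z_N$ is negligible. By Lemma 2.8, so is $\mathrm E_{\mu_1}Z_N$.

Thus, w.o.p., the typed vehicles have routes of length at most $(1+o(1))\tau$ that leave at most $9\eta R$ targets in every window. By Lemma 2.3 and the choice of $\eta$, the reserve visits these targets within the same time, with probability $1-O(R^{-10})$. ∎

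We return to the original units.

*Theorem 2.11: (Limit theorem for the multi-vehicle DTSP)* There is a universal constant $\beta$, with $3(2e)^{-2/3}\le\beta<\infty$, such that under (A1)–(A3)
$$\lim_{n\to\infty}\frac{mT}{n^{2/3}}=\beta\,\rho^{1/3}\max_{\mathcal Q}\frac{f^{2/3}}{g}\qquad\text{almost surely.}$$
The infimum of this limit over the densities $g$ allowed by (A2) is $\beta\rho^{1/3}\int_{\mathcal Q}f^{2/3}$.

*Proof:* By Theorems 2.1 and 2.10, any fixed deviation from the limit has probability $O(n^{-3})$. The Borel–Cantelli lemma gives the convergence.

Finiteness of $\beta$ was shown after Lemma 2.3. For the lower bound, take $f$ uniform on the unit square and $g$ uniform on a slightly larger concentric square. Then $\Gamma$ is arbitrarily close to one, and Lemma 2.2 gives $\beta\Gamma\ge3(2e)^{-2/3}$.

Finally, $\int_{\mathcal Q}f^{2/3}\le\Gamma\int g=\Gamma$. To approach equality, extend $f^{2/3}+\delta$ to a bounded positive continuous function on the plane. Take $g$ proportional to it on a small neighborhood of $\mathcal Q$, then shrink the neighborhood and let $\delta\to0$. ∎

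## III. CONCLUSIONS

For randomly deployed fleets with $n^{8/9+\varepsilon}\le m\le n/\log n$, the stochastic DTSP obeys a limit law with a single universal constant. As the deployment density approaches the best one, the limiting coefficient of $n^{2/3}$ in the total flight time $mT$ approaches $\beta\rho^{1/3}\int f^{2/3}$. This is the counterpart, for bounded curvature, of the Euclidean expression $\int\sqrt f$.

The exponent $8/9$ comes from the condition $k^3\ll R$ in Section II-D. Heuristically, smaller fleets have enough time to gather into parallel formations, whose overlaps need not be Poisson. Extending the limit law to such fleets, and to a single vehicle, appears to require an understanding of these formations. Other open questions are the value of $\beta$ and whether a polynomial-time algorithm attains it.
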